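# Synchronization and dimension in spatial cooperative pulse-coupled networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of non-identical, cooperative, pulse-coupled cells on a $d$-dimensional discrete torus of side $L$. The interactions follow a fixed profile of large range $R$, and those received by a cell add up to $\kappa$ times its goal level. First, we prove that if $\kappa>2$, then all the cells recurrently spike together, whatever their free dynamics and initial states, and however large $L$ is. Second, for even profiles and $\kappa>1$, we determine the size of the largest cluster that a phase-locked orbit (one spike per cell and period) is forced to contain. Outside the critical values $\kappa=2,\frac32,\dots,1+\frac1d$, this size has order $R^qL^{d-q}$, where $q=\min\{d,\lfloor 1/(\kappa-1)\rfloor\}$. Both results extend to randomly diluted networks whose mean degree is at least a large multiple of $\log L$. Finally, we prove that phase-locking cannot simply be dropped: in the plane, for even profiles and every $\kappa<2$, cells with an internal clock can keep all the clusters of size $O(R^2)$.

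*MSC:* 37N25, 92B20; 34D06, 05C82, 54F45.

## 1 Introduction

Mirollo and Strogatz [13] proved that identical oscillators with a concave rise, coupled all-to-all by excitatory pulses, synchronize from almost every initial state. They also asked what happens when the coupling is local. Bottani [2] and Senn and Urbanczik [15] considered other kinds of cells, still with global coupling. On lattices, the works known to us concern particular models of identical cells and rely partly on simulations, for instance [6, 8].

Catsigeras [3, 4], following her work with Guiraud [5], found a mechanism that does not depend on the model of the cells. Suppose that $K$ pulses suffice to make any cell spike, and that more than about $K^2$ cells are coupled all-to-all. Then the *grand coalition*, in which all the cells spike at once, appears from every initial state. Her argument needs a complete graph, or a large core of cells that act on the whole network.

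In a tissue each cell is connected only to nearby cells. We ask which simultaneous spikes are forced in that situation. For phase-locked orbits, the answer is governed by the topological dimension of the space.

### 1.1 The object and method of research

The cells occupy the sites of $(\mathbb Z/L\mathbb Z)^d$ and interact up to distance $R$. The *coupling* $\kappa$ is the sum of the interactions that a cell receives, divided by its goal level. All our estimates are uniform in $L$, so the neighbours of a cell may be an arbitrarily small fraction of the network.

From [3, 5] we take the observation that a cell cannot receive a full goal level of input without spiking. Our main step turns this observation into a colouring of space, in which each connected region of one colour is occupied by a single cluster. The number of colours depends on $\kappa$ and not on $d$. We then apply a theorem of Karasev [9] and Matdinov [12], which is a quantitative form of the Hex theorem [7].

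We also adapt three classical devices: the sliding method of Berestycki and Nirenberg [1], the partition of a graph by optimizing a colouring [11], and the density estimates of the theory of minimal surfaces.

### 1.2 The hypotheses

The pulses are instantaneous and nonnegative, and a cell that spikes is reset to zero. The cells need not be similar or one-dimensional. The range $R$ must exceed a constant that does not depend on $L$.

The results that force large clusters allow asymmetric profiles and some disorder in the interactions. The constructions of small clusters use even profiles. For $\kappa\le2$, our lower bounds concern *entrained* orbits, in which almost no cell gains a whole lap on a neighbour (Definition 3.3).

### 1.3 The results to be proved

#### 1.3.1 Results about synchronization

Theorem 3.1 states that $\kappa>2$ forces the grand coalition along every orbit, with the same bound on the waiting time as in [3]. For even profiles the constant $2$ is optimal. Thus, for large $K$, slightly more than $2K$ local inputs per cell can replace the complete graph. Proposition 3.2 gives an exact criterion, valid for every range, when the weights decrease along each coordinate.

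The proofs use cohesive sets. Morris [14] studied these sets in a model of contagion, where the fraction $1/2$ is also critical on long-range lattices. The absence of two disjoint cohesive sets is a weighted form of the robustness of graphs introduced for consensus problems [10]. It was studied for one-dimensional geometric graphs in [17].

#### 1.3.2 Results about the size of the clusters

Our main result is Theorem 3.6. For even profiles, the largest cluster that a phase-locked orbit is forced to contain loses one dimension each time $\kappa$ decreases through one of the values $2,\frac32,\dots,1+\frac1d$. For $d=3$ it reads as follows.

| Coupling | Order of the forced cluster |
|---|---|
| $\kappa>2$ | $L^3$ |
| $3/2<\kappa<2$ | $RL^2$ |
| $4/3<\kappa<3/2$ | $R^2L$ |
| $1<\kappa<4/3$ | $R^3$ |

In particular, $1+1/d$ is the critical coupling for phase-locking with clusters that stay bounded as $L\to\infty$. Below $2$, these orders are attained by attracting orbits of one-dimensional cells, and the orbits persist under perturbation (Theorem 3.5).

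Some hypothesis on the orbit is necessary. In the plane, Theorem 3.7 produces periodic orbits with bounded clusters for every $\kappa<2$, using cells with an internal clock. So, for even profiles and unrestricted orbits, the planar problem has the single threshold $\kappa=2$.

We do not determine the forced size for unrestricted orbits when $d\ge3$ and $\kappa<2$. Theorem 3.6 also leaves out the critical values themselves.

Section 2 describes the model and Section 3 contains the statements. Sections 4 to 7 contain the proofs.

## 2 Previous definitions and assumptions

**Definition 2.1 (Cells, spikes and clusters).** We use the model of [4]. The network $\mathcal N$ is a finite set of cells. Each cell $i$ is a deterministic dynamical system with a *satisfaction variable* $S_i\in[0,\theta_i)$, which is a function of its state. Between spiking instants, $S_i$ grows with a velocity in a fixed interval $[g_i^-,g_i^+]\subset(0,\infty)$.

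When $S_i$ reaches the *goal* $\theta_i$, the cell *spikes* and adds $\Delta_{i,j}\ge0$ to $S_j$ for each $j\ne i$. Any cell that reaches its goal in this way spikes at the same instant, and the process continues, each cell spiking at most once.

The set $I$ of all the cells that spike at an instant $t$ is a *cluster*. Afterwards,
$$S_j(t)=0\quad(j\in I),\qquad S_j(t)=S_j(t^-)+\sum_{i\in I}\Delta_{i,j}<\theta_j\quad(j\notin I).$$
The cluster $I=\mathcal N$ is the *grand coalition*. In [3] it is also assumed that each cell has a unique state with $S_i=0$. We will say so when we need this.

Put $T=\max_i\theta_i/g_i^-$. We divide $S_i$ by $\theta_i$, so that all the goals equal $1$, and write
$$w_{ij}=\Delta_{j,i}/\theta_i,\qquad w_{ii}=0,\qquad Wf(i)=\sum_jw_{ij}f(j).$$

The spiking instants do not accumulate. Indeed, each cluster contains a cell that reaches its goal by its free dynamics. The sums of weights (with repetitions) that are smaller than $1$ form a finite set. So the time since the preceding spike of that cell is bounded away from zero.

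Our lower bounds use only two immediate consequences of the definition.

**Property (i).** *Every cell spikes in every time interval $(s,s+T]$.*

**Property (ii).** *Let $U$ be a time interval, possibly a single instant, in which each cell $j$ spikes at least $f(j)$ times. If $Wf(i)\ge1$, then $i$ spikes in $U$.*

**Definition 2.2 (Cohesive sets).** A nonempty set $P\subset\mathcal N$ is *cohesive* if $W\mathbf 1_{P^c}(i)<1$ for all $i\in P$.

From now on $\mathcal N=(\mathbb Z/L\mathbb Z)^d$, where $R$ and $L\ge10R$ are positive integers. Distances are measured in the maximum norm, and $Q(x,r)$ is the cube of centre $x$ and radius $r$.

**Definition 2.3 (Profiles).** A *profile* is a Riemann integrable function $J:\mathbb R^d\to[0,\infty)$ that vanishes outside $[-1,1]^d$ and has integral $1$. It is *even* if $J(-x)=J(x)$ for all $x$.

Let $J_R$ be the probability vector on $\mathbb Z^d$ with $J_R(0)=0$ and $J_R(z)$ proportional to $J(z/R)$ for $z\neq0$. Define
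$$Mf(x)=\sum_zJ_R(z)f(x+z).$$

The step functions $R^dJ_R(\lfloor Rx\rfloor)$ converge to $J$ in $L^1$, and translations are continuous in $L^1$. Hence, with $D=2\sup J$, for all large $R$ we have
$$J_R\le DR^{-d}.\tag{1}$$
Moreover, for each $\varepsilon>0$ there is $\delta\in(0,1)$ such that, for all large $R$,
$$|Mf(x)-Mf(y)|\le\varepsilon\|f\|_\infty\qquad\text{if }|x-y|\le2\delta R.\tag{2}$$

**Definition 2.4 (Spatial networks).** A *spatial network* with profile $J$, coupling $\kappa>0$, range $R$ and *disorder at most $\eta$* is a network such that
$$w_{ij}=0\ \text{ if }|i-j|>R,\qquad W\mathbf 1\ge\kappa-\eta,\qquad\|W-\kappa M\|\le\eta.$$
Here $\|\cdot\|$ is the operator norm on $\ell^2(\mathcal N)$. The network is *homogeneous* if $W=\kappa M$. These conditions place no restriction on the free dynamics.

**Definition 2.5 (Random networks).** A *random network with pulses at most $1/K$* has independent weights $w_{ij}\in[0,1/K]$ with $\mathbb EW=\kappa M$.

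For example, when $\kappa KJ_R\le1$, let $j$ act on $i$ with probability $\kappa KJ_R(j-i)$ and with weight $1/K$. This gives a directed graph of mean in-degree $\kappa K$.

## 3 Mathematical statements

In this section $c,C,\eta,R_0$ denote positive constants. They depend only on $d$, $J$, $\kappa$ and the integer $k$ or $q$ of the statement. They never depend on $L$, $R$ or the free dynamics.

**Theorem 3.1 (Synchronization).** *Let $J$ be a profile and let $\kappa>2$. There exist $\eta$ and $R_0$ such that every spatial network with range $R\ge R_0$ and disorder at most $\eta$ satisfies the following.*

**(a)** *For any free dynamics and any initial state, the grand coalition appears in every time interval $(s,s+T]$.*

**(b)** *If each cell has a unique reset state, then every orbit lies on one and the same periodic orbit from time $T$ on.*

The proof is in Subsection 4.1. In case (b), Lemma 4.1 of [3] shows that the amount of information defined there equals $\log_2p$, where $p$ is the number of clusters per period.

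**Proposition 3.2 (Exact criterion for monotone weights).** *Let $w_{ij}=w(j-i)$ have any range $R\ge1$. Assume that, for $z\neq0$, $w(z)$ depends only on $|z_1|,\dots,|z_d|$ and is nonincreasing in each of them. Then the grand coalition appears for all free dynamics and all initial states if and only if*
$$\sum_{z:\,z_l>0}w(z)\ge1\qquad\text{for }l=1,\dots,d.$$

The proof is in Subsection 4.2.

**Definition 3.3 (Phase-locked and entrained orbits).** An orbit is *phase-locked* if there is $\tau>0$ such that each cell spikes exactly once in every interval $(s,s+\tau]$.

Now fix $s\ge0$, and let $t_i^{(h)}$ be the $h$-th spiking instant of $i$ after $s$. An orbit is *entrained for $k$ rounds after $s$, with tolerance $\eta$,* if there is a set $E$, with at most $\eta R^d$ cells in each cube of radius $R$, such that
$$t_j^{(k)}<t_i^{(k+1)}\qquad\text{whenever }i,j\notin E\text{ and }w_{ij}>0.\tag{3}$$

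A phase-locked orbit satisfies (3) for all $k$ and $s$, with $E=\emptyset$, whatever its spatial pattern of phases. Entrainment is weaker. It requires no periodicity, the order of the spikes may change from one round to the next, and the cells of $E$ are unrestricted.

**Theorem 3.4 (Large clusters).** *Let $J$ be a profile, let $k\ge1$ be an integer, and assume that*
$$\kappa>1+1/k.$$
*Put $q=\min\{k-1,d\}$. There exist $c,\eta,R_0$ such that the following holds in every spatial network with range $R\ge R_0$ and disorder at most $\eta$, for any free dynamics.*

*If an orbit is entrained for $k$ rounds after $s$ with tolerance $\eta$, then some cluster in $(s,s+kT]$ has at least $cR^qL^{d-q}$ cells.*

The proof is in Section 5.

We call a periodic orbit *attracting* if it attracts an open set of initial states, up to a shift of time. Following [3], we call a property *robust* if it persists under small changes of the goals and of the nonnegative interactions, and under $C^1$-small changes of the velocities.

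**Theorem 3.5 (Small clusters).** *Let $J$ be an even profile, let $q\in\{1,\dots,d\}$, and assume that*
$$0<\kappa<1+1/q.$$
*There exist $C,R_0$ such that the following holds for $R\ge R_0$ and $L>CR$. For suitable one-dimensional cells $\dot S_i=v_i+\gamma S_i$, the homogeneous network has an attracting phase-locked orbit whose clusters have at most $CR^qL^{d-q}$ cells. None of them is the grand coalition. The existence of such an orbit is robust.*

The proof is in Subsection 6.1.

For given interactions, let $\sigma(\mathcal N)$ be the minimum, over all free dynamics and all phase-locked orbits, of the size of the largest cluster of the orbit.

**Theorem 3.6 (The dimension law).** *Let $J$ be an even profile, and let $\kappa>1$ be different from $2,\frac32,\dots,1+\frac1d$. Put*
$$q=\min\Big\{d,\ \Big\lfloor\frac1{\kappa-1}\Big\rfloor\Big\}.$$
*There exist $c,C,R_0$ such that every homogeneous network with range $R\ge R_0$ satisfies*
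$$c\,R^qL^{d-q}\le\sigma(\mathcal N)\le C\,R^qL^{d-q}.\tag{4}$$

The proof is in Section 7. A large range is needed. With equal nearest-neighbour weights and $L$ even, the torus splits into cubes of side $2$, which are cohesive for every $\kappa<2$. By Lemma 6.2 below, they are the clusters of a phase-locked orbit.

**Theorem 3.7 (Planar networks without entrainment).** *Let $d=2$, let $J$ be even and let $0<\kappa<2$. There exist $C,R_0$ such that the following holds for $R\ge R_0$ and $L>CR$. For suitable cells*
$$\dot S_i=g_i(\varphi_i),\qquad\dot\varphi_i=1,\qquad\varphi_i\in\mathbb R/\mathbb Z,$$
*whose clocks $\varphi_i$ are not affected by spikes, the homogeneous network has a periodic orbit whose clusters have at most $CR^2$ cells.*

The proof is in Subsection 6.2.

**Corollary 3.8 (Random networks).** *Let $J$ and $\kappa$ be as in Theorem 3.1, 3.4 or 3.6. There exist $C,R_0$ such that, if $R\ge R_0$ and $K\ge C\log L$, then a random network with pulses at most $1/K$ satisfies the conclusion of that theorem with probability at least $1-1/L$.*

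The free dynamics and the initial state may be chosen after the weights have been drawn. The proof is in Section 7.

## 4 The proof of synchronization

We need two lemmas. The first one will also be used in Section 5.

**Lemma 4.1.** *In a spatial network with disorder at most $\eta$, for every function $f$, site $x$ and $\varepsilon>0$,*
$$\#\{i\in Q(x,R):|Wf(i)-\kappa Mf(i)|\ge\varepsilon\}\le(\eta\|f\|_\infty/\varepsilon)^2(5R)^d.$$

*Proof.* On $Q(x,R)$, the values of $Wf$ and $Mf$ do not change if $f$ is set to zero outside $Q(x,2R)$. The truncated function has squared $\ell^2$ norm at most $\|f\|_\infty^2(5R)^d$. Apply $\|W-\kappa M\|\le\eta$ and Chebyshev's inequality. $\square$

The second lemma is the first-spike argument of [3, 4], written for a general graph.

**Lemma 4.2.** *If no two cohesive sets are disjoint, then the grand coalition appears in every interval $(s,s+T]$.*

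*Proof.* Let $t=\max_it_i^{(1)}$. By Property (i), $t\le s+T$. Let $P_1=\{i:t_i^{(1)}=t\}$. Every cell outside $P_1$ spikes in $(s,t)$, and no cell of $P_1$ does. By Property (ii), $P_1$ is cohesive.

Let $P_2$ be the set of cells that do not spike at $t$. It is disjoint from $P_1$. If it were nonempty, Property (ii) with $U=\{t\}$ would make it cohesive. So it is empty. $\square$

We will also use the following fact. Given two disjoint nonempty subsets of the torus, translate the first one by unit coordinate steps, and stop one step before it first meets the second. The two sets are then still disjoint, and they contain two sites that differ by a unit coordinate vector. We call this *sliding the sets into contact*.

### 4.1 Proof of Theorem 3.1

**Part (a).** Write $1/\kappa=\frac12-4\varepsilon$. Choose $\eta\le\frac12$ such that $5^dD\eta^2\le\varepsilon^3$. For a cohesive set $P$, define
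$$P'=\{x:M\mathbf 1_P(x)\ge\tfrac12+3\varepsilon\}.$$

**Assertion (iii).** *The set $P'$ is nonempty, and $M\mathbf 1_{P'}\ge\frac12+2\varepsilon$ on $P'$.*

If $i\in P\setminus P'$, then $\kappa M\mathbf 1_{P^c}(i)>1+\kappa\varepsilon$, while $W\mathbf 1_{P^c}(i)<1$. By Lemma 4.1 and (1),
$$M\mathbf 1_{P\setminus P'}\le5^dD\eta^2/\varepsilon^2\le\varepsilon\qquad\text{everywhere}.$$
Therefore $M\mathbf 1_{P'}\ge M\mathbf 1_P-\varepsilon$, which gives the stated inequality.

If $P'$ were empty, we would have $M\mathbf 1_P\le\varepsilon$ everywhere. Since $P$ is cohesive and $W\mathbf 1\ge\kappa-\eta$, this would give
$$(\kappa-\eta-1)\,\#P\le\langle\mathbf 1_P,W\mathbf 1_P\rangle\le(\kappa\varepsilon+\eta)\,\#P.$$
But $\kappa-1-\kappa\varepsilon=\kappa(\frac12+3\varepsilon)>1\ge2\eta$. This proves Assertion (iii).

Suppose now that $P_1$ and $P_2$ are disjoint cohesive sets. Then $M\mathbf 1_{P_1}+M\mathbf 1_{P_2}\le1$, so $P_1'$ and $P_2'$ are disjoint. Slide them into contact. We obtain a translate $A$ of $P_1'$, disjoint from $P_2'$, and adjacent sites $x\in A$ and $y\in P_2'$.

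The operator $M$ commutes with translations, so $M\mathbf 1_A(x)\ge\frac12+2\varepsilon$. For large $R$, Inequality (2) gives $M\mathbf 1_A(y)\ge\frac12+\varepsilon$. Hence
$$1\ge M\mathbf 1_A(y)+M\mathbf 1_{P_2'}(y)\ge1+3\varepsilon,$$
a contradiction. Lemma 4.2 completes the proof of Part (a).

**Part (b).** Every grand coalition leaves the network in the same state. By Part (a), each orbit reaches this state by time $T$, and the orbit of this state returns to it. $\square$

### 4.2 Proof of Proposition 3.2

Put $F_l=\sum_{z_l>0}w(z)$. Suppose that $P_1$ and $P_2$ are disjoint cohesive sets. Translates of cohesive sets are cohesive, so we may slide them into contact. After a translation, and an exchange of the two sets if necessary, we have $0\in P_1$ and $e_l\in P_2$ for some $l$. By cohesion,
$$W\mathbf 1_{P_1^c}(0)+W\mathbf 1_{P_2^c}(e_l)<2.$$

The site $e_l$ contributes $w(e_l)$ to the left-hand side. Any other site $z$ with $z_l>0$ lies outside $P_1$ or outside $P_2$, so it contributes at least $\min\{w(z),w(z-e_l)\}=w(z)$. Symmetrically, each site with $z_l\le0$ contributes at least $w(z-e_l)$. Thus $2F_l<2$. So Lemma 4.2 applies whenever all the $F_l$ are at least $1$.

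Conversely, let $F_l<1$. Cut the torus into two slabs perpendicular to $e_l$, each of thickness at least $2R$. Both slabs are cohesive. By Lemma 6.2(a) below, they are the two clusters of a phase-locked orbit. $\square$

## 5 The proof of the existence of large clusters

In this section we prove Theorem 3.4.

**Constants.** The hypothesis on $\kappa$ allows us to define $\varepsilon>0$ by
$$\beta:=\frac k{k+1}=\frac1\kappa+5\varepsilon.$$
Let $\delta$ be given by (2) for $\varepsilon/k$, and put $\ell=\lfloor\delta R\rfloor$. For large $R$ we have $\ell\ge\delta R/2$ and
$$|Mf(x)-Mf(y)|\le\varepsilon\qquad\text{if }0\le f\le k\text{ and }|x-y|\le2\ell.\tag{5}$$
Choose $\eta$ so small that
$$kD\eta\le\varepsilon,\qquad(k+1)(k\eta/\varepsilon)^25^d+\eta<(\delta/2)^d.\tag{6}$$

**Local counts of spikes.** Let $N=\lfloor L/\ell\rfloor$. Divide $\{1,\dots,N\ell\}^d$ into $N^d$ cubic *blocks* of side $\ell$, and choose a site $x_B$ in each block $B$. Two blocks *touch* if their positions in the grid of blocks differ by at most one in each coordinate.

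For $t\ge s$, define
$$n_t(j)=\min\{k,\ \text{number of spikes of }j\text{ in }(s,t]\},\qquad F_B(t)=Mn_t(x_B).$$
Each $F_B$ is a nondecreasing, right-continuous step function. We have $F_B(s)=0$ and, by Property (i), $F_B(s+kT)=k=(k+1)\beta$.

The next assertion is the key step. If $F_B$ grew gradually, then $k$ rounds of spikes of the neighbours would force $k+1$ spikes of a typical cell of $B$.

**Assertion (iv).** *For each block $B$ there is $h\in\{1,\dots,k\}$ such that $F_B$ takes no value in $[h\beta-\varepsilon,h\beta+\varepsilon]$.*

Suppose that this fails for $B$. Since $\beta>2\varepsilon$, there are instants
$$s=\tau_0<\tau_1<\dots<\tau_k<\tau_{k+1}=s+kT$$
with $|F_B(\tau_h)-h\beta|\le\varepsilon$ for all $h$. Let $E$ be the exceptional set of Definition 3.3, and put
$$f_h=(n_{\tau_h}-n_{\tau_{h-1}})\mathbf 1_{E^c},\qquad1\le h\le k+1.$$

By (1) and (6), $kM\mathbf 1_E\le\varepsilon$. Using (5), we obtain for every $i\in B$
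$$Mf_h(i)\ge(\beta-2\varepsilon)-\varepsilon-\varepsilon=1/\kappa+\varepsilon.$$
Thus $\kappa Mf_h\ge1+\varepsilon$ on $B$. By Lemma 4.1, for each $h$ at most $(k\eta/\varepsilon)^2(5R)^d$ cells of $B$ satisfy $Wf_h<1$. At most $\eta R^d$ cells of $B$ lie in $E$. By (6), there is a cell $i\in B\setminus E$ such that
$$Wf_h(i)\ge1\qquad\text{for all }h=1,\dots,k+1.$$

By Property (ii), the cell $i$ spikes in each of the intervals $(\tau_{h-1},\tau_h]$ with $1\le h\le k$. Hence $t_i^{(k)}\le\tau_k$. Now let
$$t^*=\max\{t_j^{(k)}:j\notin E,\ w_{ij}>0\}.$$
All the spikes that contribute to $Wf_{k+1}(i)$ occur in $(\tau_k,t^*]$. So $i$ also spikes in that interval, and $t_i^{(k+1)}\le t^*$. This contradicts (3) and proves Assertion (iv).

**The colouring.** Colour each block $B$ with the least $h$ given by Assertion (iv). Let $t_B\in(s,s+kT]$ be the first instant at which $F_B$ exceeds $h\beta$, and let $I_B$ be the cluster at that instant.

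The jump of $F_B$ at $t_B$ is larger than $2\varepsilon$, and it is at most $M\mathbf 1_{I_B}(x_B)$. By (5),
$$M\mathbf 1_{I_B}\ge\varepsilon\qquad\text{on }B.\tag{7}$$

**Assertion (v).** *If two touching blocks $B$ and $B'$ have the same colour, then $t_B=t_{B'}$.*

Let $h$ be their colour. If $F_B(t)>h\beta$, then $F_B(t)>h\beta+\varepsilon$. By (5), $F_{B'}(t)>h\beta$. The same holds with the blocks exchanged, which proves Assertion (v).

**The topological step.** We use the following result.

**Theorem (Karasev [9, Theorem 1.2]; Matdinov [12]).** *For $1\le k\le d$ there is $c_0=c_0(d,k)>0$ with the following property. Divide a $d$-dimensional cube into $N^d$ equal closed cubes and colour them with $k$ colours. Then some connected monochromatic component has at least $c_0N^{d-k+1}$ cubes. Here two cubes are adjacent when they intersect.*

If $k\le d$, this gives a connected family of at least $c_0N^{d-q}$ blocks of one colour. If $k>d$, then $q=d$, and a single block is such a family with $c_0=1$.

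By Assertion (v), all the blocks of the family have the same cluster $I$. The matrix $M$ is doubly stochastic, so (7) gives
$$\#I=\sum_xM\mathbf 1_I(x)\ge\varepsilon\,\ell^d\,c_0N^{d-q}\ge\varepsilon c_0\Big(\frac{\delta R}2\Big)^q\Big(\frac L2\Big)^{d-q}.$$
This proves Theorem 3.4. $\square$

## 6 The proofs of the results on small clusters

We first construct a partition into small cohesive sets. Then we turn it into an orbit.

**Lemma 6.1.** *Let $J$ be even, $1\le q\le d$ and $0<\varepsilon<1/(2q+2)$. There is $C$ such that, for large $R$ and $L>CR$, the torus has a partition into sets $P$ with*
$$\#P\le CR^qL^{d-q},\qquad M\mathbf 1_{P^c}\le\frac q{q+1}+\varepsilon\quad\text{on }P.$$

*Proof.* Fix an integer $n\ge3$ such that
$$(1+\varepsilon)^{n-1}>(2q+2)D(3n)^d.\tag{8}$$

Assume that $L\ge5(q+1)nR$. Place marks on the cycle $\mathbb Z/L\mathbb Z$, with consecutive gaps between $5nR$ and $10nR$, so that their number is a multiple of $q+1$. Label them cyclically by $0,1,\dots,q$.

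Let $X_h$ be the set of sites for which one of the first $q$ coordinates is a mark with label $h$. We say that the colour $h$ is *penalized* at the sites within distance $(n+1)R$ of $X_h$.

Among all colourings $\chi:\mathcal N\to\{0,\dots,q\}$, choose one that minimizes
$$\sum_{\{i,j\}:\ \chi(i)\ne\chi(j)}J_R(j-i)\ +\ \varepsilon\,\#\{i:\chi(i)\text{ is penalized at }i\}.$$
The sum over unordered pairs is well defined because $J$ is even.

Changing the colour of one site $i$ from $h$ to $h'$ changes the first term by $M\mathbf 1_{\{\chi=h\}}(i)-M\mathbf 1_{\{\chi=h'\}}(i)$. It changes the second term by at most $\varepsilon$. Some colour $h'$ has $M\mathbf 1_{\{\chi=h'\}}(i)\ge1/(q+1)$. By minimality,
$$M\mathbf 1_{\{\chi=h\}}(i)\ge\frac1{q+1}-\varepsilon\qquad\text{whenever }\chi(i)=h.\tag{9}$$

**Assertion (vi).** *No site within distance $R$ of $X_h$ has colour $h$.*

Suppose that $x$ is such a site and has colour $h$. Then $h$ is penalized on the whole cube $Q(x,nR)$.

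Each of the first $q$ coordinates of $x$ is within distance $(2n+1)R$ of at most one mark, because $2(2n+1)<5n$. So at most $q$ colours are penalized anywhere in $Q(x,nR)$. Choose a colour $h'$ that is penalized nowhere in this cube.

Let $V_r$ be the number of sites of colour $h$ in $Q(x,rR)$. For $1\le r<n$, consider giving all these sites the colour $h'$. The second term decreases by $\varepsilon V_r$. A pair that becomes discordant has an endpoint of colour $h$ in $Q(x,(r+1)R)\setminus Q(x,rR)$. So the first term increases by at most $V_{r+1}-V_r$. By minimality,
$$V_{r+1}\ge(1+\varepsilon)V_r.$$

From (9) and (1) we have $V_1\ge R^d/((2q+2)D)$. Then (8) gives $V_n>(3nR)^d$, which exceeds the number of sites in $Q(x,nR)$. This proves Assertion (vi).

The complement of $X_h$ is a union of boxes whose first $q$ sides have length at most $10(q+1)nR$. For each colour $h$ and each such box, let $P$ be the set of sites of colour $h$ in the box. The nonempty sets $P$ form a partition with the required sizes.

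If $i\in P$, then $Q(i,R)$ lies inside the box, by Assertion (vi). Hence $M\mathbf 1_P(i)=M\mathbf 1_{\{\chi=h\}}(i)$, and (9) completes the proof. $\square$

**Lemma 6.2.** *Let $P_1,\dots,P_N$ be a partition of a network into cohesive sets.*

**(a)** *For every $\gamma$ of sufficiently small modulus, there are cells $\dot S_i=v_i+\gamma S_i$ and a phase-locked orbit whose clusters are $P_1,\dots,P_N$.*

**(b)** *Suppose also that $N\ge2$, that $W$ is symmetric with a connected graph, and that each $P_a$ induces a connected subgraph. Then, for small $\gamma>0$, the $v_i$ can be chosen so that such an orbit is attracting and its existence is robust.*

*Proof.* **Part (a).** We schedule $P_a$ at the instants $a/N+\mathbb Z$. Put $u_{ib}=W\mathbf 1_{P_b}(i)$, and let $\rho_{ab}$ be the fractional part of $(a-b)/N$.

Suppose that a cell $i\in P_a$ is reset on schedule and receives the scheduled pulses. Just before its next scheduled spike, its satisfaction variable equals
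$$U_i=v_i\int_0^1e^{\gamma t}\,dt+\sum_{b\ne a}u_{ib}\,e^{\gamma\rho_{ab}}.$$
By cohesion, $\sum_{b\ne a}u_{ib}<1$. So, for small $|\gamma|$, the equation $U_i=1$ has a solution $v_i>|\gamma|$. With this choice $S_i$ increases between scheduled spikes and reaches $1$ exactly on schedule.

**Part (b).** Join two parts when some positive weight connects them. The resulting graph is connected. So we can number the parts in such a way that each $P_a$ with $a\ge2$ contains a cell $l_a$ that receives a positive weight from an earlier part. Choose any $l_1\in P_1$. We call the cells $l_a$ *leaders*.

Take $\zeta>0$ smaller than every positive weight, and smaller than $1-\sum_{b\ne a}u_{ib}$ for all $a$ and all $i\in P_a$. For small $\gamma>0$, choose $v_i>0$ so that $U_i=1$ for the leaders and $U_i=1-\zeta$ for the other cells.

When $l_a$ spikes, a single pulse suffices to make any other cell of $P_a$ spike. Since $P_a$ is connected, the avalanche covers it. All the other cells remain strictly below their goals. So the schedule is again an orbit.

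These inequalities are strict, and the leaders reach their goals with positive velocity. Therefore nearby orbits have the same sequence of clusters for as long as they stay near. After one round every cell has been reset, and the state is determined by the latest spiking instants $t_1<\dots<t_N$ of the parts.

Let $t_1',\dots,t_N'$ be the instants of the next round. Put $z_a=e^{-\gamma t_a}$ and $z_a'=e^{-\gamma t_a'}$. Integrating the equation of the leader $l=l_a$ gives
$$(v_l+\gamma)z_a'=v_lz_a+\gamma\sum_{b<a}u_{lb}z_b'+\gamma\sum_{b>a}u_{lb}z_b.$$
Solving successively for $a=1,\dots,N$, we obtain $z'=Gz$ with a nonnegative matrix $G$. By the choice of the leaders and induction on $a$, the first column of $G$ is positive.

The derivative of the map $t\mapsto t'$ has entries $G_{ab}z_b/z_a'$. It is thus a stochastic matrix with a positive column. Such a matrix strictly contracts the norm $\max_a\xi_a-\min_a\xi_a$ on $\mathbb R^N/\mathbb R\mathbf 1$.

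Consequently the schedule is a hyperbolic attracting fixed point of the return map, modulo shifts of time. A small perturbation of the parameters preserves the strict inequalities, and changes this map by a $C^1$-small amount. So the attracting fixed point persists, with the same clusters. $\square$

### 6.1 Proof of Theorem 3.5

Since $\kappa<1+1/q$, we can choose $\varepsilon\in(0,1/(2q+2))$ such that
$$\kappa\Big(\frac q{q+1}+\varepsilon\Big)<1.\tag{10}$$
The sets of Lemma 6.1 are then cohesive for $W=\kappa M$. Replace each of them by its connected components, which are also cohesive. If $L/R$ is large, there are at least two parts.

The whole graph is connected for large $R$. Indeed, a connected component $A$ satisfies $M\mathbf 1_A=\mathbf 1_A$. By (2), the function $\mathbf 1_A$ then takes equal values at adjacent sites, so $A=\mathcal N$.

Now Lemma 6.2(b) gives the required orbit. $\square$

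### 6.2 Proof of Theorem 3.7

Here we use a cover in place of a partition, so that some cells spike several times per period. Choose $\varepsilon\in(0,1)$ such that $\kappa(\frac12+20D\varepsilon)<1$.

**The cover.** Consider the closed Euclidean discs of radius $3/4$ centred at the points of $\mathbb Z^2$. Their interiors cover the plane. Their boundary circles meet transversally, and no three of them meet at one point. In particular, each crossing point lies in the interior of a third disc.

In a small neighbourhood of each crossing point, redraw the four arcs that leave it. Keep them smooth and disjoint away from that point, and make them straight near it, with the following angles:

- the sector outside both sets has angle $\pi$;
- the sector inside both sets has angle $\varepsilon$;
- the other two sectors have angle $(\pi-\varepsilon)/2$.

Do this periodically. We obtain a $\mathbb Z^2$-periodic cover $\mathcal P$ of the plane by compact sets of diameter at most $2$.

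**Assertion (vii).** *There is $r_0>0$ with the following property. For every point $x$ and every $r\le r_0$, there are an open half-plane $Y$ with $x$ on its boundary and a strip $Z$ of width $2\varepsilon r$ such that*
$$\sum_{P\in\mathcal P,\ x\notin P}\mathbf 1_P\le\mathbf 1_Y+\mathbf 1_Z$$
*on the disc of centre $x$ and radius $r$.*

First suppose that this disc lies in the region around a crossing point where the arcs are straight. There the two crossing sets are convex sectors, and their union is a half-plane. Every other set either contains the disc or misses it.

A closed convex set that does not contain $x$ lies in a half-plane $Y$ as above. This settles the case in which $x$ belongs to one of the sectors. If $x$ belongs to neither, apply it to their union. Their intersection, which is counted twice, is a sector of angle $\varepsilon$ whose axis is perpendicular to the edge of the union. Its points in the disc are within distance $r$ of that edge. So they lie in a strip of width $2r\tan(\varepsilon/2)\le2\varepsilon r$.

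For small $r$, every other disc stays at a fixed positive distance from the crossing points. By periodicity and compactness, it meets at most one boundary curve, along an arc of uniformly bounded curvature. Suppose that the corresponding set $P$ does not contain $x$, and take the tangent line at the point of $P$ nearest to $x$. Inside the disc, $P$ lies beyond this line, except within a strip of width $O(r^2)$. This proves Assertion (vii).

**Passage to the torus.** If $L/R$ is large, we can choose $\lambda\in[2R/r_0,4R/r_0]$ such that $L/\lambda$ is an integer. Dilate the cover by $\lambda$ and project its lattice points to the torus. We obtain a cover $P_1,\dots,P_N$ of $\mathcal N$ by sets of at most $CR^2$ cells.

Apply Assertion (vii) with $r=2R/\lambda$. Since $J$ is even, an open half-plane bounded by a line through the origin has $J_R$-weight at most $1/2$. A strip of width $4\varepsilon R$ contains at most $(2R+1)(6\varepsilon R+1)$ sites of $Q(0,R)$. By (1), its weight is at most $20D\varepsilon$ for large $R$. Therefore
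$$\sum_{a:\ i\notin P_a}W\mathbf 1_{P_a}(i)\le\kappa\big(\tfrac12+20D\varepsilon\big)<1\qquad\text{for every cell }i.\tag{11}$$

**The orbit.** Schedule $P_a$ at the instants $a/N+\mathbb Z$, and take $\varphi_i(t)=t$. Between two consecutive scheduled spikes, the cell $i$ receives a total input $u<1$, by (11). Choose a smooth positive function $g_i$ of period $1$ whose integral over each such interval is the corresponding number $1-u$. Then every cell reaches its goal exactly at its scheduled instants, and the clusters are $P_1,\dots,P_N$. $\square$

## 7 Proofs of Theorem 3.6 and Corollary 3.8

*Proof of Theorem 3.6.* Put $k=\lfloor1/(\kappa-1)\rfloor+1$. Then $\kappa>1+1/k$ and $q=\min\{k-1,d\}$. Phase-locked orbits are entrained, so Theorem 3.4 gives the lower bound in (4).

Lemma 6.2(a), applied to the partition with one part, shows that a phase-locked orbit always exists. Thus $\sigma(\mathcal N)\le L^d$. This gives the upper bound when $q=0$, and also when $L/R$ is bounded by a constant.

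If $q\ge1$, then $\kappa\le1+1/q$, and equality is excluded by hypothesis. So Theorem 3.5 gives the upper bound in the remaining case. $\square$

*Proof of Corollary 3.8.* We use the matrix Bernstein inequality [16, Theorem 1.6]. It concerns independent centred real $m\times m$ matrices $Z_\alpha$ such that $\|Z_\alpha\|\le b$, and such that both $\|\sum\mathbb EZ_\alpha Z_\alpha^{\mathsf T}\|$ and $\|\sum\mathbb EZ_\alpha^{\mathsf T}Z_\alpha\|$ are at most $v$. It states that
$$\mathbb P\Big(\Big\|\sum_\alpha Z_\alpha\Big\|\ge\eta\Big)\le2m\exp\Big(-\frac{\eta^2/2}{v+b\eta/3}\Big).$$

Apply it to $Z_{ij}=(w_{ij}-\mathbb Ew_{ij})e_ie_j^{\mathsf T}$, with $m=L^d$. Since $\operatorname{Var}w_{ij}\le\kappa J_R(j-i)/K$, we may take $b=1/K$ and $v=\kappa/K$. With $m=1$, the same inequality applies to any fixed partial sum of a row of $W$.

Fix a partition of the torus, and let $P(i)$ be the part that contains $i$. Outside an event of probability at most
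$$6L^d\exp\Big(-\frac{K\eta^2}{2\kappa+\eta}\Big),$$
we have, for all $i$,
$$\|W-\kappa M\|\le\eta,\qquad W\mathbf 1(i)\ge\kappa-\eta,\qquad W\mathbf 1_{P(i)^c}(i)\le\kappa M\mathbf 1_{P(i)^c}(i)+\eta.$$
For fixed $\eta$, this probability is at most $1/L$ when $K\ge C\log L$ and $C$ is large.

The weights vanish almost surely beyond distance $R$. So the first two inequalities say that the network has disorder at most $\eta$. Hence Theorems 3.1 and 3.4 apply, and the lower bound in (4) follows.

For the upper bound, we may again assume that $q\ge1$ and that $L/R$ is large. Take the partition of Lemma 6.1, and take $\eta$ smaller than the margin in (10). The third inequality then shows that its parts are cohesive in the random network. By Lemma 6.2(a), which does not require symmetry, they are the clusters of a phase-locked orbit. $\square$
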